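# Sharp Global Optimality Guarantees for Nonconvex Video Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much moving foreground a video can contain before nonnegative rank-1 robust principal component analysis develops false stationary points. Anderson and Sojoudi allow an object to cover a fraction less than $1/49$ of each frame and of each pixel's history, in the limit where the ratio $\rho$ of the white level to the black level tends to one. We replace $49$ by $2+\sqrt\rho+1/\sqrt\rho$ for every $\rho\le 2$, and prove that this constant is optimal. We also remove their assumptions of constant illumination and of equally many frames and pixels. For $\rho\ge 8$ and constant illumination, we prove that the optimal constant is $1+\sqrt{1+\rho^2}$. In all remaining cases, we determine it to within an additive $2$.

## I. Introduction

Separating moving objects from a fixed background is a basic step in video analysis. Robust principal component analysis treats the background as a low-rank matrix and the objects as a sparse perturbation. Its convex formulation has exact recovery guarantees [1], but needs a variable for every pixel of every frame. Factoring the background is far cheaper. The resulting $\ell_1$ problem, however, is NP-hard even in rank one [2], so any guarantee for local search must use the structure of the data.

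For uncorrupted rank-1 data, the local minima of the factored problem are well understood [3], [4]. For randomly placed corruptions, Gong, Lai, and Ma [5] recently proved that the true factors are local minima, which leaves open whether there are others. Fattahi and Sojoudi [6] gave a deterministic condition that excludes spurious local minima in the nonnegative rank-1 problem. Anderson and Sojoudi [7, Theorem 2] translated it into bounds on the size and speed of a moving object, with the constant $49$. Their bounds are equivalent to the sufficient condition of [6], and so do not locate the point where the landscape changes. We know of no later improvement of this constant.

In this work, we analyze the stationary points directly and obtain matching necessary and sufficient conditions. The main tool is an inequality over cuts of the pixel–frame graph. Cut conditions, and the fraction $1/4$ per row and column, go back to the work of Terbeck and Davies [8] on $\ell_1$ fitting of *additive* two-way tables, which is a convex problem. Our contribution is to control all stationary points of the nonconvex multiplicative problem, and to find the exact dependence on the pixel range.

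Section II states the problem, and Section III reduces it to the cut inequality. Sections IV and V give the necessary and the sufficient conditions. Section VI compares the constants numerically, and Section VII concludes.

## II. Problem Statement

A video with $n=d_f$ frames of $m=d_md_n$ pixels is stored as a matrix $X\in\mathbb R^{m\times n}$, with one frame per column. Its background is $L=u^*v^{*\top}$, where $u^*$ and $v^*$ are positive and $\|u^*\|_2=\|v^*\|_2$. As in [7], the entries of $X$ and $L$ lie in an interval $[X_{\rm black},X_{\rm white}]\subset(0,\infty)$. We call
$$\rho=X_{\rm white}/X_{\rm black}>1$$
the *contrast*. The illumination is *constant* if $v^*$ is a constant vector. For a positive vector $x$, we write $\kappa(x)=\max_i x_i/\min_i x_i$.

The *foreground* is $F=\{(i,j):X_{ij}\ne L_{ij}\}$. It may consist of any number of objects of any shape. Let $p_f$ be the largest number of foreground entries in a row, and $p_a$ the largest number in a column. A fully visible $p_m\times p_n$ rectangle has $p_a=p_mp_n$.

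For any fixed $\lambda>0$, the segmentation problem of [7] is
$$\min_{u\ge0,\ v\ge0}\ f(u,v)=\|X-uv^\top\|_1+\lambda\,|u^\top u-v^\top v|.\tag{1}$$
A point is *stationary* if the one-sided derivative of $f$ is nonnegative in every feasible direction. Put $w^*=(u^*,v^*)$. The origin is always stationary, but is not a local minimum, because $f(\varepsilon w^*)=f(0)-\varepsilon^2\|L\|_1$ for small $\varepsilon$.

**Definition 1 (Benign landscape).** The landscape of (1) is *benign* if $w^*$ is its only nonzero stationary point.

The sublevel sets of $f$ are bounded, so a global minimum exists. To prove that the landscape is benign, it therefore suffices to show that every nonzero stationary point equals $w^*$. Then $w^*$ is the only local minimum and the only global minimum, and it recovers $F$ exactly.

The condition of [6], in the form used in [7], concerns the bipartite graphs of background and foreground entries. It requires that the background graph be connected, and that its minimum degree exceed $48\kappa(w^*)^4/c^2$ times the maximum foreground degree, where $c\in(0,1]$ depends on the data. For constant illumination, $d_f=d_md_n$, and $\rho\downarrow1$, the degree requirement is shown in [7] to become
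$$p_f<\frac{d_f}{c_0},\qquad p_a<\frac{d_md_n}{c_0},\tag{2}$$
with $c_0=49$.

Our question is: *For a given contrast, what is the smallest $c_0$ for which (2) forces a benign landscape?* The answer involves the two numbers
$$c_1=2+\sqrt\rho+\frac1{\sqrt\rho},\qquad c_2=1+\sqrt{1+\rho^2}.$$

## III. Reduction to Cuts

We begin with the standard first-order condition for the $\ell_1$ loss; see, for example, [3].

**Definition 2 (Certificate).** A matrix $\sigma\in[-1,1]^{m\times n}$ *certifies* a positive pair $(u,v)$ if $\sigma v=0$, $\sigma^\top u=0$, and
$$\sigma_{ij}>-1\ \Rightarrow\ u_iv_j\ge X_{ij},\qquad \sigma_{ij}<1\ \Rightarrow\ u_iv_j\le X_{ij}.\tag{3}$$

Certificates are preserved when $u$ and $v$ are multiplied by positive constants, and $X$ and $L$ by their product. We use such rescalings freely.

**Proposition 1 (Stationary points).** *Every nonzero stationary point is positive, satisfies $\|u\|_2=\|v\|_2$, and has a certificate.*

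*Proof.* Both directions $\pm(u,-v)$ are feasible. They leave $uv^\top$ unchanged to first order and change $u^\top u-v^\top v$ at a nonzero rate. Hence $\|u\|_2=\|v\|_2$.

Adding a suitable multiple of $(u,-v)$ to any feasible direction cancels the derivative of the regularizer. So the data term alone has nonnegative derivative in every feasible direction. If $u_i=0$, increasing $u_i$ would give derivative $-\|v\|_1<0$. Thus $u>0$, and likewise $v>0$.

All directions are now feasible. The directional derivative of the data term is the support function of the compact convex set of pairs $(\sigma v,\sigma^\top u)$ with $\sigma\in[-1,1]^{m\times n}$ satisfying (3). This function is nonnegative, so the set contains zero. ∎

From now on, each row has mass $1/m$, each column has mass $1/n$, and each entry has mass $1/(mn)$. **Set sizes $|\cdot|$ and sums $\sum$ are weighted by these masses.** In this section and in Section V, $\alpha>0$ is an upper bound on $p_f/n$ and $p_a/m$, and
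$$\gamma=(1+\rho)\alpha.$$

**Proposition 2 (Bounded factors).** *Let $\gamma<1$. If every certified pair with $\kappa(u),\kappa(v)\le\rho$ satisfies $uv^\top=L$, then the landscape is benign.*

*Proof.* Let $\sigma$ certify a nonzero stationary point $(u,v)$. The set of $u'$ such that $\sigma$ certifies $(u',v)$ is closed: each row of $\sigma$ has an entry above $-1$, so (3) keeps every $u_i'$ away from zero. Choose $u'$ of least Euclidean norm in this set.

Suppose that $u_i'>\rho u_k'$. If $\sigma_{kj}>-1$, then $u_i'v_j>X_{\rm white}$, so $\sigma_{ij}=1$. Hence $\sigma_{ij}\ge\sigma_{kj}$ for all $j$, and $\sigma v=0$ forces the two rows to agree. For each $j$, one of the following therefore holds:

- both entries equal $1$, and $u_i'v_j>X_{\rm white}$;
- both entries equal $-1$, and $u_k'v_j<u_i'v_j/\rho\le X_{\rm black}$.

Lowering $u_i'$ and raising $u_k'$ by the same small amount preserves the certificate and reduces the norm. This contradiction gives $\kappa(u')\le\rho$.

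The same argument with $u'$ fixed gives $v'$ such that $\sigma$ certifies $(u',v')$ and $\kappa(v')\le\rho$. By hypothesis, $u'v'^\top=L$.

If $v_j\ne v_j'$, then (3) for $(u',v)$ makes $\sigma$ identically $1$ or identically $-1$ on the background entries of column $j$. The equation $\sigma^\top u'=0$ then gives $1-\alpha\le\rho\alpha$, contrary to $\gamma<1$. So $v=v'$, and the same reasoning on rows gives $u=u'$. Since $\|u\|_2=\|v\|_2$, we obtain $(u,v)=w^*$. ∎

**Definition 3 (Block and gain).** A *block* is a product $I\times J$ of rows and columns, together with a subset $A$ that has mass at most $\alpha$ in each row and each column. We write
$$s=|I|,\quad t=|J|,\quad U=\sum_Iu_i,\quad V=\sum_Jv_j,\quad G=2\sum_Au_iv_j-UV,$$
and call $G$ the *gain*. The block is *nonempty* if $st>0$.

Suppose that all $u_i,v_j$ lie in $[1,\rho]$. Column $j$ then contributes at most $v_j(\rho\alpha-(s-\alpha))$ to $G$, and similarly for rows. Thus
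$$G\le V(\gamma-s),\qquad G\le U(\gamma-t).\tag{4}$$

Given a positive factorization $L=u^*v^{*\top}$ and a number $\theta>0$, the *cut at $\theta$* is defined by
$$I_1=\{i:u_i^*/u_i\le\theta\},\qquad J_1=\{j:v_j/v_j^*>\theta\},$$
and their complements $I_2$ and $J_2$. Its two blocks are $I_1\times J_1$ and $I_2\times J_2$, with
$$A_1=\{(i,j)\in I_1\times J_1:\sigma_{ij}<1\},\qquad A_2=\{(i,j)\in I_2\times J_2:\sigma_{ij}>-1\}.$$
The cancellation in the next proof is used for uncorrupted data in [3], and related perturbations appear in [6].

**Proposition 3 (Cut inequality).** *Let $\gamma<1$, and let $\sigma$ certify a pair with $\kappa(u),\kappa(v)\le\rho$. Every cut has the following properties.*

1. *$A_1\cup A_2\subseteq F$, and $u_iv_j\in[X_{\rm black},X_{\rm white}]$ on $A_1\cup A_2$.*
2. *$G_1+G_2\ge0$.*
3. *If one block is nonempty, then both are.*

*If $uv^\top\ne L$, then some cut has two nonempty blocks.*

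*Proof.* On $A_1$ we have $L_{ij}<u_iv_j\le X_{ij}$, and on $A_2$ we have $X_{ij}\le u_iv_j<L_{ij}$. This proves the first property.

The matrix $(\sigma_{ij}u_iv_j)$ has zero row and column sums. Therefore
$$-G_1\le\sum_{I_1\times J_1}\sigma_{ij}u_iv_j=-\sum_{I_1\times J_2}\sigma_{ij}u_iv_j=\sum_{I_2\times J_2}\sigma_{ij}u_iv_j\le G_2.$$

If exactly one block is empty, its gain is zero and the other block has $s=1$ or $t=1$. After rescaling $u$ and $v$ into $[1,\rho]$, inequality (4) makes the total gain negative, which is impossible.

Finally, if $u_iv_j\ne L_{ij}$, then $\theta=\min\{u_i^*/u_i,\ v_j/v_j^*\}$ places $(i,j)$ in one of the blocks. ∎

## IV. Necessary Conditions for a Benign Landscape

To construct false solutions, we use a routine criterion for local minimality.

**Proposition 4 (Strict minima).** *Let $\sigma$ certify $(u,v)$, with $\|u\|_2=\|v\|_2$. Suppose that the entries with $|\sigma_{ij}|<1$ form a connected bipartite graph on all rows and columns. Then $(u,v)$ is a strict local minimum of (1).*

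*Proof.* Rescale a nearby point, keeping its product fixed, to the form $(u+h,v+k)$ with $h_1=0$. The residual of $(u,v)$ vanishes on the edges of the graph. So, for a fixed $\eta>0$, the data term increases by at least
$$h^\top\sigma k+\eta\max_{|\sigma_{ij}|<1}|h_iv_j+u_ik_j+h_ik_j|.$$
By connectivity, the linear map sending $(h,k)$ to the values $h_iv_j+u_ik_j$ on the edges is injective on $\{h_1=0\}$. The increase is therefore positive for small nonzero $(h,k)$. If $(h,k)=0$, the nearby point is a rescaling of $(u,v)$, and any nontrivial rescaling increases the regularizer. ∎

**Theorem 1 (False minima).** *Let $\rho>1$ and $0<c_0<\max\{c_1,c_2\}$. There is a video of contrast $\rho$, with constant illumination and $d_f=d_md_n$, that satisfies (2) and for which (1) has two distinct strict local minima. One of them is $w^*$.*

*Proof.* We construct two families of videos with pixel range $[1,\rho]$, and then certify two points. Put $r=\sqrt\rho$. We use Family 1 if $c_1>c_2$, and Family 2 otherwise. In the first case $r<2$, since $r\ge2$ gives $c_2>1+r^2\ge c_1$.

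*1) Construction.* Take $m=n$, a row set $I$ and a column set $J$ of mass $t$, and put $\tau=1-t$. The background equals $1$ on the rows of $I$ and $\ell$ on the other rows. Place foreground of value $\rho$ in $I\times J$, with mass exactly $\alpha$ in each row and column of that block.

- In Family 1, $\ell=\rho$. Also place foreground of value $1$ in $I^c\times J^c$, with mass $\alpha$ in each of its rows and columns. Set $E=\rho\tau(\tau-2\alpha)$.
- In Family 2, $\ell=1$ and there is no other foreground. Set $E=\tau^2$.

Let $D=t(2\alpha-t)$. Start from the parameters
$$t=\frac1{1+r},\quad\alpha=t\tau=\frac1{c_1}\quad\text{(Family 1)},\qquad t=\frac1{\sqrt{1+\rho^2}},\quad\alpha=\frac t{1+t}=\frac1{c_2}\quad\text{(Family 2)}.$$
Substitution gives $E=\rho^2D$ and
$$0<D<E<\rho t\tau,\qquad \alpha<\min\{t,\ 1/2,\ 1/c_0\}.\tag{5}$$
Here $E<\rho t\tau$ reduces to $r(r-1)<r+1$ in Family 1, and to $(1+\rho)t>1$ in Family 2.

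Increase $\alpha$ slightly, and then move $t$ and $\alpha$ to nearby rationals, so that (5) persists and $E<\rho^2D$. For a suitable $n$, circulant patterns realize the foreground. (In Family 1, $E>0$ ensures $\alpha<\tau$.) The video satisfies (2).

*2) Form of the certificates.* Both points below are constant on $I$, $I^c$, $J$, and $J^c$, and fit the two off-diagonal blocks exactly. Given $0<M<t\tau$, set $\sigma=M/(t\tau)$ on $I\times J^c$ and $\sigma=M/(\ell t\tau)$ on $I^c\times J$.

On each diagonal block, take $\sigma$ constant on the foreground and constant on the background. If $\sum\sigma_{ij}u_iv_j=-M$ on both diagonal blocks, then regularity of the pattern gives $\sigma v=0$ and $\sigma^\top u=0$. If, in addition, some entry of $I\times J$ has $|\sigma_{ij}|<1$, then the graph in Proposition 4 is connected.

*3) The false solution.* Let $u$ equal $\rho$ on $I$ and $\ell$ on $I^c$. Let $v$ equal $1$ on $J$ and $1/\rho$ on $J^c$. Take $M=E/\rho$.

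On $I^c\times J^c$, put $\sigma=-1$ on the background and $\sigma=1$ on any foreground. The block sum is $-M$. On $I\times J$, put $\sigma=1$ on the background. The foreground there is fitted exactly, and as its value of $\sigma$ ranges over $(-1,1)$, the block sum ranges over $(-\rho D,\rho t^2)$. This interval contains $-M$.

*4) The true solution.* Now (3) fixes $\sigma$ on the foreground. As the background values of $\sigma$ range over $(-1,1)$, the two block sums range over $(-t^2,-D)$ and $(-E,\ell\tau^2)$. By (5), we can choose $M$ with $D<M<\min\{t^2,t\tau,E\}$.

Rescale each pair so that $\|u\|_2=\|v\|_2$. Both are strict local minima by Proposition 4, and their products differ. ∎

**Remark 1 (A single rectangle).** The foregrounds above need not be rigid rectangles. Even for one rigid rectangle, however, no $c_0<4$ works. In Family 1, take $t=1/2$ and $\alpha=1/4$, and let the object occupy each quadrant of the frame for a quarter of the video. For $1<z<\rho$, the piecewise constant pair $u=(z,\rho)$, $v=(1,1/z)$ has a certificate that vanishes on the off-diagonal blocks. After equalizing the norms, these pairs form a curve of false stationary points.

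## V. Sufficient Conditions for a Benign Landscape

In each theorem of this section, $c_0>1+\rho$. Under (2), we can therefore choose $\alpha<1/c_0$, and then $\gamma<1$. By Proposition 2, it suffices to rule out a certified pair with
$$\kappa(u),\kappa(v)\le\rho,\qquad uv^\top\ne L.\tag{6}$$

### A. Low Contrast

Our first main result covers the regime of [7], with no restriction on the dimensions or the illumination.

**Theorem 2 (Low contrast).** *If $\rho\le2$ and (2) holds with $c_0=c_1$, then the landscape is benign.*

*Proof.* Assume (6), and take a cut with nonempty blocks. Scale the pixel range to $[1,\rho]$ and put $r=\sqrt\rho$. Let $p=\min_iu_i$ and $q=\min_jv_j$. Every row of $\sigma$ has an entry above $-1$, so $p\max_jv_j\ge1$. Hence $pq\ge1/\rho$.

For $k=1,2$, define
$$Z_k=\frac1\alpha\sum_{A_k}u_iv_j,\quad \omega_k=\frac1\alpha\sum_{A_k}\sqrt{u_iv_j},\quad U_k'=\frac1\alpha\sum_{A_k}u_i,\quad V_k'=\frac1\alpha\sum_{A_k}v_j,\quad g_k=\frac{|A_k|}\alpha.$$
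Let $Z$, $\omega$, and $g$ be the totals over both blocks, and let $Y=U_1V_1+U_2V_2>0$. We will prove that
$$Y\ge2Z/c_1.\tag{7}$$
This gives $G_1+G_2=2\alpha Z-Y\le(\alpha c_1-1)Y<0$, contradicting Proposition 3.

*1) Upper bound on $Z$.* On $A_1\cup A_2$, the number $z=\sqrt{u_iv_j}$ lies in $[1,r]$, so $z^2\le(r+1)z-r$. This is the chord estimate familiar from the Kantorovich inequality. Summing gives
$$Z\le(r+1)\omega-rg.\tag{8}$$
Since $c_1=(r+1)^2/r$, completing the square also gives
$$4y\big((r+1)z-ry\big)\le c_1z^2\qquad\text{for all }y,z\in\mathbb R.\tag{9}$$

*2) Lower bound on $Y$.* Put $e=1-g$, $a_k=s_k-g_k$, and $b_k=t_k-g_k$. These numbers are nonnegative, and $a_1+a_2=b_1+b_2=e$.

Each row of $I_k$ is counted in $U_k'$ with a coefficient in $[0,1]$, and these coefficients sum to $g_k$. Thus $U_k\ge U_k'+pa_k$, and similarly $V_k\ge V_k'+qb_k$. Hence
$$Y\ge(U_1'+pa_1)(V_1'+qb_1)+(U_2'+pa_2)(V_2'+qb_2).\tag{10}$$
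Cauchy–Schwarz and (6) give
$$U_k'V_k'\ge\omega_k^2,\qquad pV_k'\ge Z_k/\rho,\qquad qU_k'\ge Z_k/\rho.$$
With $a_2=e-a_1$ and $b_2=e-b_1$, the right side of (10) is affine in each of $a_1,b_1\in[0,e]$. It therefore suffices to bound it at the four corners. By symmetry, there are two cases.

If $a_1=b_2=e$, it is at least
$$\frac{\omega^2}2+\frac{eZ}\rho\ \ge\ \frac{2gZ}{c_1}+\frac{2eZ}{c_1}=\frac{2Z}{c_1}.$$
Here we used (8), inequality (9) with $y=g$, and $c_1\ge4\ge2\rho$.

If $a_1=b_1=e$, Cauchy–Schwarz and $pq\ge1/r^2$ show that it is at least
$$(\omega_1+e/r)^2+\omega_2^2\ge\tfrac12(\omega+e/r)^2.$$
Since $r^2\le r+1$, inequality (8) gives $Z\le(r+1)(\omega+e/r)-r$. Now (9) with $y=1$ again yields the bound $2Z/c_1$. This proves (7). ∎

### B. Arbitrary Contrast

The constant $c_2$ arises from the following estimate for one block.

**Proposition 5 (Block gain).** *Let all $u_i,v_j$ lie in $[1,\rho]$, and let $N>c_2\alpha$. Every block with $0<s,t\le N$ satisfies*
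$$G<(N-s)(N-t).$$

*Proof.* Dividing $\alpha$ and all row and column masses by $N$, we may assume that $N=1$. Then $\alpha<\beta:=1/c_2$ and $\gamma<1$. By symmetry, assume $t\le s$. If $V\le1-t$, the claim follows from (4). So let $V>1-t$.

Put $Q=V-t$ and $P=\min\{U-s,(\rho-1)t\}$. Both lie in $[0,(\rho-1)t]$. Expand
$$\sum_Au_iv_j=|A|+\sum_A(u_i-1)+\sum_A(v_j-1)+\sum_A(u_i-1)(v_j-1).\tag{11}$$
The four terms are at most $\alpha t$, $\alpha P$, $\alpha Q$, and $\alpha(\rho-1)\min\{P,Q\}$, respectively. Using $U\ge s+P$, $(s-t)(V-1+t)\ge0$, and $\alpha<\beta$, we obtain $(1-s)(1-t)-G>\Psi(P)$, where
$$\Psi(z)=(t+z)V+(1-t)^2-2\beta\big(V+z+(\rho-1)\min\{z,Q\}\big).$$
This function is piecewise affine. It remains to check that it is nonnegative at $z=0$, $z=Q$, and $z=(\rho-1)t$.

Since $\beta\rho^2=\sqrt{1+\rho^2}-1$, every real $t$ satisfies
$$\psi(t):=\rho^2t(t-2\beta)+(1-t)^2=\big(t\sqrt{1+\rho^2}-1\big)^2\ge0.$$
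At the two endpoints, $\Psi$ equals $y(t-2\beta)+(1-t)^2$, with $y=V$ or $y=\rho V$. In both cases $0\le y\le\rho^2t$. The expression is affine in $y$ and nonnegative at both ends of that interval, so it is nonnegative.

At the remaining point,
$$\Psi(Q)=V^2+(1-t)^2-2\beta\big((\rho+1)V-\rho t\big).$$
This is a convex quadratic in $(V,t)\in\mathbb R^2$, minimized at $((\rho+1)\beta,\ 1-\rho\beta)$. The minimizer satisfies $V\ge\rho t$, because $c_2\le\rho+1+1/\rho$. Our point satisfies $V\le\rho t$. The quadratic does not increase along the segment from our point to the minimizer, and that segment meets the line $V=\rho t$. On this line the quadratic equals $\psi(t)$. Hence $\Psi(Q)\ge0$. ∎

**Theorem 3 (Arbitrary contrast).** *For every $\rho>1$, if (2) holds with $c_0=c_2+2$, then the landscape is benign.*

*Proof.* Assume (6), rescale $u$ and $v$ into $[1,\rho]$, and take a cut with nonempty blocks. We have $(\rho+3)\alpha<1$, that is, $\gamma<1-2\alpha$. The argument treats the two blocks symmetrically, so we may assume $s_2+t_2\ge1$.

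If $s_2<2\alpha$, then $s_1>\gamma$ and $t_2>\gamma$. Both gains are negative by (4), a contradiction. The same applies if $t_2<2\alpha$. Hence $s_2,t_2\ge2\alpha$.

Put $P=U_2-s_2$ and $Q=V_2-t_2$, and let $H$ be the last term of (11) for block 2. Then $H\le PQ$ and $H\le\alpha(\rho-1)\min\{P,Q\}$. Consequently,
$$2H-PQ\le H\le(1-4\alpha)\min\{P,Q\}\le(t_2-2\alpha)P+(s_2-2\alpha)Q.$$
Substituting in (11) gives
$$G_2\le2\alpha\min\{s_2,t_2\}-s_2t_2\le-(s_2-2\alpha)(t_2-2\alpha).$$
Proposition 5 with $N=1-2\alpha$ gives $G_1<(s_2-2\alpha)(t_2-2\alpha)$. Thus $G_1+G_2<0$, a contradiction. ∎

### C. High Contrast

Under constant illumination, the cuts follow the order of the entries of $v$. Using all of them together removes the additive $2$.

**Theorem 4 (High contrast).** *If $\rho\ge8$, the illumination is constant, and (2) holds with $c_0=c_2$, then the landscape is benign.*

*Proof.* Assume (6). Rescale so that $\min_iu_i=\min_jv_j=1$, and write the pixel range as $[\xi,\rho\xi]$. Factor $L$ with $v^*=1_n$, so that the cut at $\theta$ has $J_2=\{j:v_j\le\theta\}$. Denote the mass of this set by $\tau(\theta)$.

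Let $K=\max_jv_j\le\rho$. By Proposition 3, $K>1$, and both blocks are nonempty for every $\theta\in[1,K)$. Put
$$k=\sqrt{1+\rho}\ge3,\qquad \delta=(k+1)\alpha.$$

*1) Few entries of $v$ are small.* We claim that
$$\tau(\theta)\le(\theta+1)\delta/2\qquad\text{for }1\le\theta<K.\tag{12}$$
Write $\tau=\tau(\theta)$, and suppose that
$$\tau(\tau-\alpha-\alpha\theta)>\alpha^2\rho\theta.\tag{13}$$
Set $h=\min\{\tau,\ \xi(\tau-\alpha-\alpha\theta)/\theta\}>0$.

A row of $I_2$ that misses $A_2$ contributes at most $-\tau$ to $G_2$. A row that meets $A_2$ has $u_i\ge\xi/\theta$ by Proposition 3, and contributes at most $-u_i(\tau-\alpha-\alpha\theta)$. Hence $G_2\le-h(1-s_1)$.

We now show that $G_1<h(1-s_1)$. If $h=\tau=1-t_1$, this is Proposition 5. If $V_1\le h$, it follows from (4). Otherwise $V_1>h$, and (13) gives $h\tau>\alpha^2\rho\xi$.

Define $U_1'$ and $g_1$ as in the proof of Theorem 2. Then $U_1\ge U_1'+s_1-g_1$ and $g_1\le\min\{s_1,1-\tau\}$. Since $u_iv_j\le\rho\xi$ on $A_1$, Cauchy–Schwarz gives
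$$\begin{aligned}G_1&\le2\alpha\sqrt{\rho\xi\,U_1'V_1}-U_1'V_1-(s_1-g_1)V_1\\&\le\alpha^2\rho\xi-(s_1-g_1)h\\&<h(\tau+g_1-s_1)\le h(1-s_1).\end{aligned}$$
In every case $G_1+G_2<0$. So (13) is false.

With $T=\tau/\alpha$, this means $\theta\ge T(T-1)/(T+\rho)$. The right side is convex for $T\ge0$. At $T=k+1$ it has value $1$ and slope $2/(k+1)$. Its tangent there gives $\theta\ge2T/(k+1)-1$, which is (12).

*2) No small set of frames dominates.* Let $C$ be a set of columns with $|C|\le\alpha$. We claim that
$$\sum_jv_j-2\sum_Cv_j>\delta.\tag{14}$$
The left side equals
$$\int_0^K\Big(|\{v>\theta\}|-2\,|C\cap\{v>\theta\}|\Big)\,d\theta.$$
For $\theta<1$, the integrand is at least $1-2\alpha$. For $1\le\theta<K$, it is at least $-\alpha+(1-\alpha-\tau(\theta))_+$. By (12) and $1-\alpha>\rho\alpha$, this is at least
$$\varphi(\theta)=-\alpha+\big(\rho\alpha-(\theta+1)\delta/2\big)_+=-\alpha+\tfrac\delta2(2k-3-\theta)_+.$$
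Since $\varphi$ is nonincreasing, $1-2\alpha+\int_1^K\varphi$ is concave in $K\in[1,\rho]$. It suffices to check the endpoints.

At $K=1$, we have $1-2\alpha>(\rho-1)\alpha=(k^2-2)\alpha\ge\delta$. At $K=\rho$, using $2k-3\le\rho$, the value is
$$1-\gamma+\delta(k-2)^2>\delta.$$
This proves (14).

*3) The lowest cut.* Take $\theta=1$. Then $v_j=1$ on $J_2$, and $V_2=\tau\le\delta$ by (12). Applying (14) to the columns of $A_1$ in each row of $I_1$ gives
$$G_1<(\tau-\delta)U_1\le(\tau-\delta)s_1\le0.$$
If $\tau\ge2\alpha$, then $G_2\le U_2(2\alpha-\tau)\le0$. If $\tau<2\alpha$, then $\delta\ge4\alpha$ gives $G_1<-\tau s_1$, while (4) gives $G_2\le\tau(\gamma-s_2)<\tau s_1$. In both cases $G_1+G_2<0$, contradicting Proposition 3. ∎

Theorems 1–4 together answer the question of Section II.

**Corollary 1 (Optimal constant).** *Let $c^*(\rho)$ be the infimum of the constants $c_0$ for which (2) forces a benign landscape for all videos of contrast $\rho$ with constant illumination. Then*
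$$c^*(\rho)=\begin{cases}2+\sqrt\rho+1/\sqrt\rho,&1<\rho\le2,\\[2pt]1+\sqrt{1+\rho^2},&\rho\ge8,\end{cases}$$
*and the infimum is attained in both ranges. For every $\rho>1$,*
$$\max\{c_1,c_2\}\le c^*(\rho)\le c_2+2.$$
*The formula for $\rho\le2$ and the last two bounds also hold when the illumination is arbitrary.*

**Remark 2 (Role of the contrast).** Under constant illumination, adding $255$ to every pixel of an 8-bit video keeps the background rank one and gives $\rho=2$. Any foreground covering at most $24\%$ of each frame and of each pixel's history is then recovered.

Some control of the contrast is necessary. Family 2 has $\kappa(w^*)=1$, yet for $\rho\ge48$ it gives false minima under (2) with $c_0=49$. This is consistent with [7], where the pixels are shifted, and with [6], where the objective also penalizes large factors. The latter work allows missing entries and unbounded outliers, which we do not consider.

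## VI. Numerical Comparison

At finite contrast, the estimates $\kappa(w^*)\le\rho$ and $c\uparrow1$ of [7] turn the degree condition into (2) with $c_0=1+48\rho^4$. The table compares this value with Corollary 1. Entries are rounded.

| Pixel range | $\rho$ | $1+48\rho^4$ | $c^*(\rho)$ |
|---|---|---|---|
| Limit of large shifts | $\downarrow1$ | $49$ | $4$ |
| $[5000,5255]$ | $1.051$ | $59.6$ | $4.0006$ |
| $[255,510]$ | $2$ | $769$ | $4.1213$ |
| $[85,340]$ | $4$ | $12289$ | between $5.12$ and $7.13$ |
| $[1,256]$ | $256$ | $2.1\times10^{11}$ | $257.002$ |

The second row is the range used in the experiment of [7]. There, the guaranteed foreground fraction rises from about $2\%$ to $24.99\%$. The video also no longer has to be repeated or downsampled to make $d_f=d_md_n$.

## VII. Conclusions

We have found the optimal constant in the size and duration conditions for nonconvex video segmentation at every contrast up to $2$. This range includes the regime of [7], and the result holds for all dimensions, object shapes, and illumination profiles. Under constant illumination, we have also found the optimal constant at every contrast of at least $8$. Two cases remain undetermined: contrasts strictly between $2$ and $8$, and varying illumination at contrasts above $2$. In both, our upper and lower bounds differ by at most $2$.
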